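# A Short Proof of Consistency and Rates for the Functional Information Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huang and Wang (2022) gave a consistency theorem and a rate theorem for their functional information criterion, which estimates the null region of a piecewise Lipschitz slope function. We derive both from one least squares inequality. The proof uses their conditions on the design eigenvalues and the penalty, but it needs only a finite error variance and never counts the candidate models. Their two design conditions cannot hold together for a fixed predictor law, so we weaken one and let the law vary with the sample size. In this nonvacuous setting we prove the whole consistency theorem and every clause of the rate theorem except the last, which concerns flat interior zeros and a vanishing minimal gap. That clause is false there as printed. We give a counterexample and prove the clause under a corrected penalty condition.

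*Key words and phrases:* basic inequality, functional data, information criterion, null region, spline.

## 1. Introduction

In the functional linear model, scalar responses depend on random curves through

$$Y_i=a+\int_0^1X_i(t)\beta(t)\,dt+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

The $X_i$ are independent copies of a random element $X$ of $L^2[0,1]$. The errors are independent and identically distributed, independent of the curves, with mean zero and variance $\sigma^2<\infty$. Time has been rescaled to $[0,1]$, and all lengths refer to this scale. Region selection asks for the part of the domain on which $\beta$ vanishes.

James et al. (2009) approached this problem with the Dantzig selector, Zhou et al. (2013) added a refinement stage, and Lin et al. (2017) used a functional SCAD penalty. Bayesian methods include those of Grollemund et al. (2019) and Zhu et al. (2026). Huang and Wang (2022), henceforth HW, adapted the generalized information criterion of Shao (1997) to subsets of a B-spline basis. Their Theorem 2 states that this criterion, FICf, is consistent, and their Theorem 3 gives a rate. They describe control of the number of candidates as the key to their argument. Accordingly, they assume either Gaussian errors or moments whose order grows with the number of intervals a candidate may have. A similar trade-off between dimension and tails appears in Kim et al. (2012). We know of no other proof of the two theorems. We have not seen the supplement containing HW's proofs, so our comparisons and numbering refer to the main text of their accepted manuscript.

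In this paper, we show that the candidates need not be counted. All fits lie in one space of dimension $O(P)$, where $P$ is the number of knot intervals. The noise in that space has mean square $O(P/n)$. Under HW's condition $P=o(n^{1/2})$, this is smaller than the spline approximation bound $O(1/P)$. One comparison with one deterministic model therefore controls underfitting and overfitting together. We need no union bound, no tail inequality, no separate Gaussian argument and no preliminary convergence theorem for the spline estimator.

The tools are classical. The comparison is the basic inequality of least squares theory (van de Geer, 2000). Mendes and Pinto (2023) give a related deterministic analysis of information criteria when the nonzero coefficients are separated from zero. Our spline is a variant of Schoenberg's approximation (de Boor, 2001). The passage from lost signal to lost length is the margin argument used in classification (Tsybakov, 2004).

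Section 2 recalls the method, and Section 3 states the results. Section 4 examines the assumptions through two examples, and Section 5 concludes. Complete proofs follow in the supplementary material at the end of the paper.

## 2. Methodology

### 2.1 Spline Approximation

Fix a degree $d$, and let $K=P+d$ with $P\to\infty$. Let $B_1,\dots,B_K$ be the B-splines of degree $d$ on the knots $0,1/P,\dots,1$. They are nonnegative and sum to one, and $B_j$ has support

$$S_j=\big[\max(j-d-1,0)/P,\ \min(j,P)/P\big].$$

Formula (2.3) of HW assigns to index $j$ the cell

$$C_j=[s_{j-1},s_j]\subset S_j,\qquad s_j=\frac{\min(j,P)+\max(j-d,0)}{2P}.$$

The cells tile $[0,1]$. The first $d$ and the last $d$ have length $1/(2P)$, and the others have length $1/P$.

A model is a set $M\subset\{1,\dots,K\}$, and $\dim M$ is its cardinality. Its active and null regions are $A(M)=\bigcup_{j\in M}C_j$ and $N(M)=\bigcup_{j\notin M}C_j$. With $|\cdot|$ denoting Lebesgue measure, we have, uniformly in $M$,

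$$|A(M)|=\dim(M)/P+O(1/P). \tag{2.1}$$

### 2.2 The FICf Method

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2[0,1]$, and put $\|y\|_n^2=n^{-1}\sum_iy_i^2$. Let $Z$ be the matrix $(\langle X_i,B_j\rangle)$ with its columns centered, as in HW's algorithm. The fit $\hat\mu(M)$ is the vector $\alpha\mathbf 1+Zb$ at a minimizer of

$$\|Y-\alpha\mathbf 1-Zb\|_n^2+\lambda_n\Big\|D^m\sum_jb_jB_j\Big\|_2^2 \tag{2.2}$$

over $\alpha\in\mathbb R$ and $b\in\mathbb R^K$ vanishing outside $M$. Here $D^m$ is the $m$th derivative and $\lambda_n\ge0$. The selected model $\hat M$ minimizes

$$\mathrm{FICf}(M)=\|Y-\hat\mu(M)\|_n^2+\hat\sigma^2q(\dim M) \tag{2.3}$$

over a family $\mathcal M_n$. In HW's notation, $q=n^{-1}p_{P,n}$.

We make explicit two conventions needed for conditions on $q$ to control the penalty: $q\ge0$, and both $\hat\sigma^2$ and $1/\hat\sigma^2$ are $O_p(1)$. The positive estimate $\hat\sigma^2$ need not be consistent.

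## 3. Theoretical Properties

We keep HW's labels for the assumptions. The slope function is fixed, but the law of $X$ may depend on $n$.

**(A1)** The active region $A$ is a finite union of disjoint intervals $(u_\ell,v_\ell)$. On each, $\beta$ is Lipschitz and almost everywhere nonzero. Outside $A$, $\beta=0$.

**(A2)** For constants $c_2,c_3>0$, the eigenvalues of $n^{-1}Z^TZ$ lie in $[c_2/P,c_3/P]$ with probability tending to one.

**(A3′)** For a constant $C$, $\mathrm E\langle X,h\rangle^2\le C\|h\|_2^2$ for all $h\in L^2[0,1]$ and all $n$.

**(A4)** $P=o(n^{1/2})$ and $\lambda_n=o(P^{-2m-1})$.

**(A5)** $\mathcal M_n$ is the family of models in which successive runs of consecutive indices are separated by at least $PL$ omitted indices, where $L=L_n\ge0$.

**(A9.1)** $q$ is increasing.

In place of (A3′), HW take a fixed law satisfying **(A3)** $\mathrm E\|X\|_2^2<\infty$. This implies (A3′) by the Cauchy–Schwarz inequality.

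Let $l(\beta)$ be the least length of a component of $[0,1]\setminus\bar A$ lying between two active intervals, or $\infty$ if there is none. By the *basic conditions* we mean the six assumptions listed above, together with $L\le l(\beta)$ for large $n$. This last requirement follows from either of HW's alternatives:

**(A6)** $L$ is a constant in $(0,l(\beta))$.

**(A6′)** $L\to0$ and $PL\to\infty$.

Their higher moment assumption (A7) is never used.

The quantities to be bounded are the missed length, the missed signal and the total error:

$$U=|A\cap N(\hat M)|,\qquad W=\int_{A\cap N(\hat M)}\beta^2,\qquad \Delta=\big|([0,1]\setminus A)\,\triangle\,N(\hat M)\big|.$$

For $0<x\le1$, with $j,k$ ranging over $\{0,\dots,K\}$, define the extreme increments of the penalty by

$$q^-(x)=\min_{k-j\ge Px}\{q(k)-q(j)\},\qquad q^+(x)=\max_{0\le k-j\le Px}\{q(k)-q(j)\}.$$

The first lemma supplies the model with which $\hat M$ is compared.

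**Lemma 1.** *Under the basic conditions, for large $n$ there are a deterministic $M^*\in\mathcal M_n$ and a deterministic vector $b^*$ vanishing outside $M^*$ with the following properties. The dimension $k^*=\dim M^*$ satisfies $k^*\le P$ and $k^*/P=|A|+O(1/P)$. The functions $f=\sum_jb_j^*B_j$ and $g=\sum_jb_j^*1_{C_j}$ satisfy*

$$\|\beta-f\|_2^2+\|\beta-g\|_2^2+\lambda_n\|D^mf\|_2^2=O(1/P).$$

The second lemma contains all the probability in the argument. Put $\hat k=\dim\hat M$.

**Lemma 2.** *Under the basic conditions, there are nonnegative $R_n=O_p(1/P)$ such that, with probability tending to one,*

$$\frac{c_2}{4}W+\hat\sigma^2\{q(\hat k)-q(k^*)\}\le R_n. \tag{3.1}$$

*If $x=x_n\in(0,1]$ satisfies $Pq^-(x)\to\infty$, then, with probability tending to one,*

$$\Delta\le2U+x+O(1/P). \tag{3.2}$$

The penalty conditions below concern sequences of dimensions $0\le j\le k\le K$. Every dimension occurs in $\mathcal M_n$, because $\{1,\dots,k\}$ is a candidate.

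**(A9.2)** $q(P)\to0$.

**(A9.3)** $P\{q(k)-q(j)\}\to\infty$ whenever $k-j\asymp P$.

**Theorem 1.** *Under the basic conditions, (A9.2) and (A9.3), $\Delta\to0$ in probability.*

This contains both parts of HW's Theorem 2. It also allows $L=0$, in which case all $2^K$ models compete.

A rate requires information on how fast $\beta$ can approach zero, and sharper conditions on the penalty.

**(A8)** $\beta$ has finitely many zeros in $A$.

**(A10)** There are $c,\eta>0$ and $p\in\{0\}\cup[1,\infty)$ such that $|\beta(u_\ell+t)|\ge ct^p$ and $|\beta(v_\ell-t)|\ge ct^p$ for all $\ell$ and $0<t<\eta$.

Put $r_\delta=P^{-(1-\delta)/(2p+1)}$.

**(A11.1′)** $Pq^-(r_\delta)\to\infty$ for every $\delta\in(0,1)$.

**(A11.2)** For every $\delta\in(0,1)$, $P^{1-\delta}\{q(k)-q(j)\}\to0$ whenever $k-j=O(Pr_\delta)$.

HW's (A11.1) requires $P\{q(k)-q(j)\}\to\infty$ whenever $(k-j)/P^{2p/(2p+1)}\to\infty$. Applied to the pair attaining $q^-(r_\delta)$, it gives (A11.1′).

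We say that the zeros have *order at most* $p'\ge1$ if, for some $c>0$, $|\beta(z+t)|\ge c|t|^{p'}$ for every zero $z\in A$ and all small $|t|$. When $p'>p$ and $L\to0$, we use two more conditions.

**(A12.1)** $PL^{2p'+1}\to\infty$.

**(A12.2′)** $q^+(L)=o(L^{2p'+1})$.

Condition (A12.2′) says that deleting an interval of length $L$ around a zero loses more in fit than it saves in penalty. This is the requirement HW describe in words. Their displayed condition (A12.2) is different and does not suffice, as Example 2 shows.

**Theorem 2.** *Assume the basic conditions, (A8), (A10), (A11.1′), (A11.2), and one of the following:*

1. *(A6) holds.*
2. *$\beta$ has no zeros in $A$, or its zeros have order at most $p'\le p$.*
3. *The zeros have order at most $p'>p$, $L\to0$, and (A12.1) and (A12.2′) hold.*

*Then, for every $\delta_1>0$,*

$$\Delta=o_p\big(P^{(-1+\delta_1)/(2p+1)}\big)\qquad\text{and}\qquad W=o_p\big(P^{-1+\delta_1}\big).$$

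The three cases correspond to the three clauses of HW's Theorem 3, where we read the bound on the random variable $W$ in probability. Cases 1 and 2 have weaker hypotheses than theirs. Case 3 drops normality and corrects (A12.2).

## 4. Examples

The following observation is the reason for working with (A3′).

**Proposition 1.** *If the law of $X$ is fixed and $P\to\infty$, then (A2) and (A3) cannot both hold, whether or not $Z$ is centered.*

Read literally, every clause of HW's Theorems 2 and 3, including the last, is therefore vacuously true. Our proofs of Theorems 1 and 2 make no use of Proposition 1, and their hypotheses can be met.

**Example 1.** Let $\phi_1,\dots,\phi_K$ be an orthonormal basis of the spline space. Let $X=\sum_k\zeta_k\phi_k$, with independent standard normal $\zeta_k$. Bessel's inequality gives (A3′).

The sample covariance matrix $S$ of the vectors $\zeta$ satisfies $\mathrm E\|S-I\|_F^2=O(K^2/n)$, which tends to zero under (A4). So, with probability tending to one, $\|Zb\|_n^2$ is within a factor of two of $\|\sum_jb_jB_j\|_2^2$ for every $b$. By the stability of B-splines, the latter lies between two positive multiples of $P^{-1}\sum_jb_j^2$, with constants depending only on $d$ (DeVore and Lorentz, 1993, Chapter 5, Theorem 4.2). Thus (A2) holds.

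Conditions (A9.1)–(A9.3), (A11.1′) and (A11.2) hold for $q(k)=\tau k/P$, with $\tau=P^{-2p/(2p+1)}$ if $p\ge1$ and $\tau=1/\log P$ if $p=0$. Conditions (A12.1) and (A12.2′) then hold if $L\to0$ slowly enough.

**Example 2.** As printed, HW's condition (A12.2) is

$$L^{(1-\delta)/(2p'+1)}\{q(k)-q(j)\}\to0\quad\text{whenever }k-j=O(PL^{1-\delta}),\quad 0<\delta<1.$$

For bounded $L$, this is automatic once $q(K)\to0$. Take the design of Example 1, standard normal errors, $\hat\sigma^2=1$, $\lambda_n=0$, and

$$\beta(t)=t(1-t)(t-\tfrac12)^2,\quad P=\lfloor n^{1/3}\rfloor,\quad q(k)=P^{-5/3}k,\quad L=P^{-2/11}.$$

Here $A=(0,1)$, $p=1$ and $p'=2$. Conditions (A11.1) and (A12.2) hold, as do all hypotheses of case 3 except (A12.2′). Nevertheless, we show in Section S5 that

$$\Delta\ge\{1-o_p(1)\}P^{-2/11}. \tag{4.1}$$

This contradicts the rate with $\delta_1=5/11$.

## 5. Concluding Remarks

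Consistency and the rate both follow from (3.1). The minimal gap $L$ plays no part in controlling the noise. Its only role in the proof is to stop the criterion from deleting short intervals around flat interior zeros.

Like HW's results, ours depend on the lower eigenvalue bound in (A2). By Proposition 1, a theory for a fixed predictor law satisfying (A3) must let $P\lambda_{\min}(n^{-1}Z^TZ)$ degenerate. We do not treat that ill-posed problem.

## Supplementary Material: Proofs

### S1. Proof of Lemma 1

Set $M^*=\{j\le P:C_j\subset\bar A\}$. For $j\in M^*$, let $b_j^*$ be the value of $\beta$ at the midpoint of $C_j$, and let $b_j^*=0$ otherwise.

A cell omitted between two successive runs of $M^*$ meets a component of $[0,1]\setminus\bar A$. That component lies between the two runs, so the omitted cells cover a length of at least $l(\beta)\ge L$. There are thus at least $PL$ of them, and $M^*\in\mathcal M_n$.

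Let $H$ be the set of points within $(d+1)/P$ of $0$, $1$, or some $u_\ell$ or $v_\ell$. Then $|H|=O(1/P)$. If $t\notin H$ and $t\in S_j$, then $j<P$ and there are two possibilities.

- $S_j$ lies in one active interval. Then $j\in M^*$, and $|b_j^*-\beta(t)|=O(1/P)$ uniformly, by (A1).
- $S_j$ is disjoint from $\bar A$. Then $b_j^*=\beta(t)=0$.

In particular $A\setminus H\subset A(M^*)\subset\bar A$, so (2.1) gives $k^*/P=|A|+O(1/P)$.

For almost every $t$, both $f(t)$ and $g(t)$ are convex combinations of the $b_j^*$ with $t\in S_j$. They therefore differ from $\beta(t)$ by $O(1/P)$ outside $H$, and by at most $2\sup|\beta|$ on $H$. Both squared $L^2$ errors are $O(1/P)$.

On each knot interval, $f$ is a polynomial of degree at most $d$ bounded by $\sup|\beta|$. Rescaling that interval to $[0,1]$ and using the equivalence of norms on such polynomials gives $|D^mf|=O(P^m)$. By (A4), $\lambda_n\|D^mf\|_2^2=o(1/P)$. ∎

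### S2. Proof of Lemma 2

Put $\mu_i^*=a+\langle X_i,f\rangle$, $\xi=Y-\mu^*$ and $w=\hat\mu(\hat M)-\mu^*$. The vector $\mu^*$ has the form $\alpha\mathbf 1+Zb^*$. Minimality in (2.3), followed by minimality in (2.2) for $M^*$, gives

$$\|\xi-w\|_n^2+\hat\sigma^2q(\hat k)\le\mathrm{FICf}(M^*)\le\|\xi\|_n^2+\lambda_n\|D^mf\|_2^2+\hat\sigma^2q(k^*).$$

Let $\Pi$ be the orthogonal projection onto the span of $\mathbf 1$ and all columns of $Z$. Whichever model is selected, $w=\Pi w$. Hence $2n^{-1}\xi^Tw\le2\|\Pi\xi\|_n^2+\frac12\|w\|_n^2$, and expanding the square yields

$$\tfrac12\|w\|_n^2+\hat\sigma^2\{q(\hat k)-q(k^*)\}\le2\|\Pi\xi\|_n^2+\lambda_n\|D^mf\|_2^2. \tag{S.1}$$

We have $\xi_i=\varepsilon_i+\langle X_i,\beta-f\rangle$. The projection $\Pi$ depends only on the curves and has rank at most $K+1$. Conditioning on the curves and then using (A3′), we get

$$\mathrm E\|\Pi\xi\|_n^2\le\frac{\sigma^2(K+1)}n+C\|\beta-f\|_2^2. \tag{S.2}$$

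By (A4), Lemma 1 and Markov's inequality, the right side of (S.1) is $O_p(1/P)$.

Let $\hat b$ be the coefficient vector of the selected fit. Then $w$ is $Z(\hat b-b^*)$ plus a multiple of $\mathbf 1$, and these two vectors are orthogonal. Also, $\hat b$ vanishes outside $\hat M$, and $|C_j|\le1/P$. On the event in (A2), therefore,

$$\|w\|_n^2\ge\frac{c_2}P\sum_{j\notin\hat M}(b_j^*)^2\ge c_2\int_{N(\hat M)}g^2\ge c_2\big(\tfrac12W-\|\beta-g\|_2^2\big).$$

Substituting this into (S.1) and using Lemma 1 proves (3.1).

Next, (2.1) and Lemma 1 give

$$\Delta=2U+|A(\hat M)|-|A|=2U+\frac{\hat k-k^*}P+O(1/P). \tag{S.3}$$

If $\hat k-k^*\ge Px$, then (3.1) forces $Pq^-(x)\le PR_n/\hat\sigma^2$. The left side diverges and the right side is $O_p(1)$, so this event has probability tending to zero. Now (S.3) gives (3.2). ∎

### S3. Proof of Theorem 1

Since $q(k^*)-q(\hat k)\le q(P)\to0$, inequality (3.1) gives $W=o_p(1)$. For every $\theta>0$,

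$$U\le\big|\{t\in A:|\beta(t)|\le\theta\}\big|+W/\theta^2. \tag{S.4}$$

The first term tends to zero with $\theta$ by (A1), so $U=o_p(1)$. By (A9.3), $Pq^-(x)\to\infty$ for each fixed $x\in(0,1]$. Thus (3.2) holds for arbitrarily small $x$, and $\Delta=o_p(1)$. ∎

### S4. Proof of Theorem 2

Let $F$ be the finite set consisting of $0$, $1$, the points $u_\ell,v_\ell$, and the zeros of $\beta$ in $A$.

*Step 1: a lower bound on $|\beta|$ gives a rate.* Let $s\ge0$ and $r=r_n\in(0,1]$ satisfy

$$Pr^{2s+1}\to\infty,\qquad q^+(r)=o(r^{2s+1}). \tag{S.5}$$

Since $\Delta\ge U$, equation (S.3) gives $k^*-\hat k\le PU+O(1)$. Also $Pr\to\infty$. So if $\hat k<k^*$ and $n$ is large, one can pass from $\hat k$ to $k^*$ in at most $2(1+U/r)$ integer steps, each of size at most $Pr$. It follows that $q(k^*)-q(\hat k)\le2(1+U/r)q^+(r)$, which is also true when $\hat k\ge k^*$. By (3.1) and (S.5),

$$W\le o_p(r^{2s+1})\,(1+U/r). \tag{S.6}$$

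Suppose in addition that, for a fixed $c>0$ and with probability tending to one,

$$|\beta(t)|\ge c\operatorname{dist}(t,F)^s\quad\text{for all }t\in A\cap N(\hat M). \tag{S.7}$$

The points within $U/(4\,\#F)$ of $F$ have measure at most $U/2$. Integrating $\beta^2$ over the rest of $A\cap N(\hat M)$ gives $W\ge c'U^{2s+1}$ for a fixed $c'>0$. With $y=U/r$, inequality (S.6) now says that $y^{2s+1}/(1+y)=o_p(1)$. This function of $y$ is positive and increasing on $(0,\infty)$, so $y=o_p(1)$. Hence (S.5) and (S.7) imply

$$U=o_p(r),\qquad W=o_p(r^{2s+1}). \tag{S.8}$$

Fix $0<\delta<\min(\delta_1,1)$. By (A11.2), the pair $(s,r)=(p,r_\delta)$ satisfies (S.5).

*Step 2: (S.7) holds with $s=p$.* On the part of $A$ outside any fixed neighborhood of $F$, $|\beta|$ is bounded away from zero by continuity and compactness. In cases 2 and 3, the assumed bounds near the endpoints and zeros therefore give

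$$|\beta(t)|\ge c\operatorname{dist}(t,F)^{\max(p,p')}\quad\text{for all }t\in A,$$

where the exponent is $p$ if there are no zeros. This settles case 2.

In the other two cases, we first show that $U=o_p(L)$.

- In case 1, (S.6) with $(s,r)=(p,r_\delta)$ and $U\le1$ gives $W=o_p(1)$. Then (S.4) gives $U=o_p(1)$, and $L$ is a positive constant.
- In case 3, (A12.1) and (A12.2′) are exactly (S.5) for $(s,r)=(p',L)$. The last display gives (S.7) with $s=p'$, so (S.8) applies.

Now suppose that some $t\in N(\hat M)\cap(u_\ell,v_\ell)$ is at distance at least $\eta$ from both $u_\ell$ and $v_\ell$. Let $I$ be the component of $N(\hat M)$ containing $t$. If $I$ contains $u_\ell$ or $v_\ell$, then $U\ge\eta$. Otherwise $I\subset(u_\ell,v_\ell)$, so $I$ separates two runs of $\hat M$. By (A5), it then consists of at least $PL$ cells, and $U\ge|I|\ge L/2$.

Both events have probability tending to zero, because $U=o_p(L)$ and $L$ is bounded. So, with probability tending to one, each point of $A\cap N(\hat M)$ is at distance less than $\eta$ from an endpoint of its active interval. Assumption (A10) then gives (S.7) with $s=p$.

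*Step 3: conclusion.* By (S.8), $U=o_p(r_\delta)$ and $W=o_p(P^{-1+\delta})$. By (A11.1′), we may take $x=r_\delta$ in (3.2), which gives $\Delta=O_p(r_\delta)$. Both assertions follow because $\delta<\delta_1$. ∎

### S5. Proofs for Section 4

*Proof of Proposition 1.* By the Cauchy–Schwarz inequality,

$$\langle X_i,B_j\rangle^2\le\int B_j\int X_i^2B_j\le\frac{d+1}P\int X_i^2B_j.$$

Centering a column cannot increase its sum of squares. Summing over $i$ and $j$ and using (A3), we obtain

$$\operatorname{tr}(n^{-1}Z^TZ)\le\frac{d+1}{nP}\sum_{i=1}^n\|X_i\|_2^2=O_p(1/P).$$

Under (A2), the same trace is at least $c_2K/P\ge c_2$ with probability tending to one. This is a contradiction. ∎

*Proof of (4.1).* In Example 2, $M^*=\{1,\dots,P\}$. Delete $\lceil PL\rceil$ consecutive indices, one of whose cells contains $1/2$, and set their coefficients to zero. For large $n$, this gives a candidate of dimension $k'\le P(1-L)$ and a spline $f_1$.

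The difference $f_1-f$ is $O(L^2)$ and is supported on an interval of length $O(L)$. Hence $\|\beta-f_1\|_2^2=O(P^{-1}+L^5)=O(L^5)$.

The derivations of (S.1) and (S.2) apply to any deterministic candidate and any deterministic coefficients vanishing outside it. For this candidate they give $P^{-5/3}(\hat k-k')\le O_p(L^5)$. Since $P^{2/3}L^4=P^{-2/33}\to0$, we get $\hat k/P\le1-L+o_p(L)$. By (2.1),

$$\Delta=|N(\hat M)|=1-\hat k/P+O(1/P)\ge\{1-o_p(1)\}L.\qquad∎$$
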